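\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Var}{\operatorname{Var}}

\title{Online Isotonic Regression with a Compressed Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online isotonic regression, a learner predicts the labels of $T$ linearly ordered points that arrive in adversarial order, and competes under squared loss with the best non-decreasing function. The minimax regret is $\tilde\Theta(T^{1/3})$ if the set of points (the design) is announced beforehand, and $T/4$ if it is not. We ask how many bits about the design the learner needs. When the points are $w$-bit numbers, there is a sharp threshold at one bit per point. With $(1+\epsilon)T$ bits, the regret exceeds its fixed-design value by only $O(\log(Tw))$. With $b\le(1-\epsilon)T$ bits, it is of order $\min\{T,\,T^{1/3}w^{2/3},\,w\sqrt{T/b}\}$, up to an additive $\tilde O(T^{1/3})$. For $T\le w\le 2^{o(T)}$ we also find the leading constant, which is the distortion-rate function of a fair coin. For arbitrary real points the threshold disappears. Given a shared random seed, the minimax regret is, up to constant factors, the fixed-design value plus $T2^{-b/T}$. Hence $(\frac23+o(1))\,T\log_2T$ bits are necessary and sufficient for the fixed-design rate. We also treat the noise-free case.
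\end{abstract}

\section{Introduction}

We study how much a learner must be told about the design in order to do online isotonic regression. In this game, due to \citet{KKM16}, an adversary fixes a set $X$ of $T$ points on the line and presents them one at a time, in an order of its choice. For each point the learner predicts a label in $[0,1]$, sees the true label, and pays the squared error. Its regret is the amount by which its total loss exceeds that of the best isotonic (non-decreasing) function.

\citet{KKM16} treat two extremes. If $X$ is announced, the minimax regret $V_T$ is $\tilde\Theta(T^{1/3})$. If it is not, the adversary forces regret $T/4$ by bisection, and they conclude that the learner has to know $X$. This is a lot to know. The bisection uses $T$-bit numbers, so listing its points takes $T^2$ bits, and a general set of real numbers has no finite description. We therefore add a helper, who sees $X$ but neither the order nor the labels, and who sends the learner $b$ bits before play begins. How does the minimax regret depend on $b$?

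We first suppose that the points are $w$-bit numbers. The simplest message is a list of quantiles of $X$. We show that it gives regret of order $\min\{T,\,T^{1/3}w^{2/3},\,w\sqrt{T/b}\}+\tilde O(T^{1/3})$, and that no message of $b\le(1-\epsilon)T$ bits improves the first term by more than a constant factor. In particular, the regret stays $\Omega(\min\{w,T\})$ throughout this range. At one bit per point it collapses: $(1+\epsilon)T$ bits give regret $V_T+O(\log(Tw))$. For $w=T$, for instance, $0.99T$ bits leave the regret linear, while $1.01T$ bits are as good as $X$ itself, up to an additive $O(\log T)$. We also compute the exact constant in the linear regime.

We then turn to arbitrary real points and prove that the minimax regret is
\[
\Theta\big(V_T+T\,2^{-b/T}\big)\qquad\text{for all $b$ and $T$.}
\]
Each further bit per point now only halves the second term. The lower bound is the main technical step of the paper. Its difficulty is that the learner can compare each new point with all earlier ones, and so learns about the order of $X$ free of charge. We show that a deterministic learner who uses such comparisons, and who can also recognize the points by name, can guarantee at most $M$ mistakes for only $O(M)^T$ of the $T!$ orderings of the names.

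Finally, we give the corresponding bounds for the noise-free case, in which the labels are themselves isotonic.

\subsection{Related work}

Announcing the unlabeled points is the defining assumption of transductive online learning, which goes back to \citet{BKM97}; see \citet{HMS23}, \citet{RXZ25} and \citet{HS26} for recent developments. Several substitutes for it have been studied. These include random arrival order \citep{KKM17}, smoothed adversaries \citep{HRS21}, imperfect forecasts of future points \citep{RT24,RXZ25}, and a preview of the data \citep{LS26}. Each of these restricts the adversary or prescribes the form of the side information. We restrict only its length, and we know of no earlier regret bounds for this model apart from the two extremes.

Charging for side information by the bit is standard in competitive analysis \citep{EFKR11}. There the helper knows the entire input, whereas ours knows only an unordered, unlabeled set. The entropy argument in Section~\ref{sec:lower} is a squared-loss version of the string guessing bound of \citet{BHK14}.

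The closest technical work is on monotone minimal perfect hashing, where a data structure must return the rank of any member of $X$. \citet{BBPV09} do this with $O(T\log\log w)$ bits. \citet{AFK23} prove that this is optimal for $w$ up to exponential in $\mathrm{poly}(T)$; see also \citet{Kos24}. Exact ranks suffice to run any fixed-design algorithm, and for $w=T$ they are the shortest message for the fixed-design rate that we can read off from earlier work. Lemma~\ref{lem:two} adapts the fingerprinted trie of \citet{BBPV09}, including their use of a left/right bit per key. The hashing lower bounds do not apply to a learner, who needs only rough ranks and who remembers earlier points. Indeed, Theorem~\ref{thm:onebit} goes below them.

Using Ramsey's theorem to make an algorithm comparison-based is an old idea \citep{Yao81}, applied to learning thresholds by \citet{ALMM19}. We need to control events of probability $2^{-b}$ jointly over all orders of play, and for this we combine it with an extension theorem of \citet{Kal92}.

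\section{Problem statement}
\label{sec:problem}

Let $T\ge2$ and $[n]=\{1,\dots,n\}$. The universe $\U_w$ is the set of $w$-bit strings in lexicographic order, where $2^w\ge T$, and we put $\U_\infty=\mathbb R$. A \emph{design} is a set $X=\{x_1<\dots<x_T\}\subseteq\U_w$. A \emph{strategy} $A$ maps the points and labels seen so far, together with the current point, to a prediction in $[0,1]$. It sees the point $x_i$ but not its rank $i$. Its regret on $X$ is
\[
\Reg(A,X)=\sup\Big\{\sum_{i=1}^T(y_i-\hat y_i)^2-\min_{0\le f_1\le\dots\le f_T\le1}\sum_{i=1}^T(y_i-f_i)^2\Big\},
\]
where $y_i$ and $\hat y_i$ are the label and the prediction at $x_i$, and the supremum is over all orders and all labels in $[0,1]$.

A \emph{$b$-bit scheme} consists of a random seed $\omega$ that is independent of $X$, a message $m=m(\omega,X)\in\{0,1\}^b$, and strategies $A_{\omega,m}$; see Figure~\ref{fig:protocol}. We study the minimax regret
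\[
R_T(b,w)=\inf_{\text{schemes}}\ \sup_{X\subseteq\U_w}\ \E_\omega\,\Reg\big(A_{\omega,m(\omega,X)},X\big).
\]
Messages, predictions and regrets are assumed to be measurable, and computation is not charged. All our lower bounds allow a seed. None of our upper bounds for finite $w$ needs one.

\begin{figure}[t]
\centering
\begin{tabular}{|l|}
\hline
Adversary fixes a design $X$. Then the seed $\omega$ is drawn and made public.\\
Helper sees $X$ and publishes a message $m\in\{0,1\}^b$.\\
For $t=1,\dots,T$:\\
\quad Adversary shows a point of $X$ that it has not shown before.\\
\quad Learner predicts its label.\\
\quad Adversary gives the label, and Learner pays the squared error.\\
\hline
\end{tabular}
\caption{Online isotonic regression with a $b$-bit description of the design.}
\label{fig:protocol}
\end{figure}

\paragraph{The fixed-design game.} Let $V_T$ be the minimax regret when the learner is told the rank of each point. Every strategy satisfies $\frac14\le V_T\le\Reg(A,X)\le T$, so $R_T(b,w)\ge V_T$. We use three known facts.
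\begin{enumerate}
\item[(F1)] $V_T=\Omega(T^{1/3})$ and $V_T=O(T^{1/3}\log^{2/3}T)$ \citep[Sections 4 and 5]{KKM16}.
\item[(F2)] For any labels and any $K\ge1$, some isotonic function with values in the grid $\{0,\frac1K,\dots,1\}$ has loss within $T/(4K^2)$ of the optimum \citep[Section 4]{KKM16}. On $n$ ordered points there are at most $(n+1)^K$ such functions.
\item[(F3)] Exponential Weights has regret at most $2\ln n$ against $n$ experts whose predictions lie in $[0,1]$ \citep[Chapter 3]{CBL06}.
\end{enumerate}

\paragraph{Messages as lucky guesses.} To build a scheme, it is enough to guess a good strategy with small probability. The second half of the next lemma is the usual removal of public randomness \citep{New91}.

\begin{lemma}
\label{lem:guess}
Suppose that a random strategy $A$ satisfies $\Pr(\Reg(A,X)\le r)\ge2^{-a}$ for every design $X$. If $b\ge a+\log_2T$, then $R_T(b,w)\le r+1$. If $w<\infty$ and $b\ge a+\log_2(Tw)$, then a scheme without a seed has regret at most $r$.
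\end{lemma}
\begin{proof}
Let the seed be a list of $2^b$ independent copies of $A$, and let the message name the best one for $X$. All copies fail with probability at most $\exp(-2^{b-a})$. In the first case this adds at most $Te^{-T}\le1$ to the expected regret. In the second case the failure probability is at most $e^{-Tw}$ and there are at most $2^{Tw}$ designs, so some list works for all of them.
\end{proof}

\section{Simple messages}
\label{sec:simple}

Table~\ref{tbl:messages} compares several ways of describing the design. Exact ranks are more than the learner needs. For an integer $B\ge1$, call $\lceil i/B\rceil$ the \emph{bucket} of the index $i$ and of the point $x_i$.

\begin{table}[t]
\centering
\begin{tabular}{lrr}
\toprule
Message & Length & Length for $w=T$\\
\midrule
All of $X$ & $Tw$ & $T^2$\\
Every $\lceil T^{1/3}\rceil$-th point & $T^{2/3}w$ & $T^{5/3}$\\
Exact ranks \citep{BBPV09} & $O(T\log\log w)$ & $\Theta(T\log\log T)$\\
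Theorem~\ref{thm:onebit} & $T+T^{2/3}\log_2(Tw)$ & $T+o(T)$\\
\bottomrule
\end{tabular}
\caption{Messages that give regret $O(V_T)$, with their lengths in bits.}
\label{tbl:messages}
\end{table}

\begin{lemma}
\label{lem:bucket}
For every $B$ and every function $h\colon\U_w\to\N$ there is a strategy whose regret is at most $V_T+B$ on each design that satisfies $h(x_i)=\lceil i/B\rceil$ for all $i$.
\end{lemma}
\begin{proof}
Give each arriving point $x$ the smallest unused index in bucket $h(x)$, and run a minimax fixed-design algorithm on these indices. (If no index is left, predict $\frac12$.) On a design as in the statement, $x_i$ receives the index $\sigma(i)$, where $\sigma$ is a permutation that preserves buckets. For every isotonic $f$, the total loss is at most $V_T+\sum_i(y_i-f_{\sigma(i)})^2$. Since $\sigma$ is a permutation,
\[
\sum_i\big[(y_i-f_{\sigma(i)})^2-(y_i-f_i)^2\big]=\sum_i(2y_i-1)(f_i-f_{\sigma(i)})\le\sum_i|f_i-f_{\sigma(i)}|\le B.
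\]
The last step holds because the oscillations of $f$ on the buckets sum to at most $1$.
\end{proof}

When the helper can afford only a few quantiles, the buckets are large and it pays to learn inside them. Define
\[
\Phi_T(b,w)=\min\big\{T,\ T^{1/3}w^{2/3},\ w\sqrt{T/b}\big\},
\]
where the last term is omitted if $b=0$.

\begin{theorem}
\label{thm:quantiles}
For $w<\infty$ and $0\le b\le T$, a message consisting of equally spaced quantiles of $X$ gives
\[
R_T(b,w)=O\big(\Phi_T(b,w)+T^{1/3}\log^{2/3}T\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:quantiles}.

\section{One bit per point}
\label{sec:onebit}

With $b=T$, the bound of Theorem~\ref{thm:quantiles} still contains the term $\min\{w,T\}$. A slightly longer message replaces it by a logarithm.

\begin{theorem}
\label{thm:onebit}
For $w<\infty$ and $b>T$,
\[
R_T(b,w)\le V_T+1+\frac{29\,T\log_2(Tw)}{b-T}.
\]
In particular, if $\log w=o(T^{1/3})$, then $T+o(T)$ bits give regret $(1+o(1))V_T$.
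\end{theorem}

The idea is to replace the quantiles by short fingerprints of their trie. This costs $O(\log(Tw))$ bits per quantile instead of $w$, and it determines the bucket of every point up to two candidates. One more bit per point chooses between them.

\begin{lemma}
\label{lem:two}
Let $w<\infty$ and $1\le B\le T$. There are random functions $h_0\le h_1$ from $\U_w$ to $[T+1]$ such that, for every design, with probability at least $(Tw)^{-28T/B}$,
\[
\lceil i/B\rceil\in\{h_0(x_i),h_1(x_i)\}\qquad\text{for all } i.
\]
\end{lemma}
\begin{proof}
Fix a design. Let $n=\lfloor T/B\rfloor$ and $z_j=x_{jB}$ for $j\in[n]$. Put $\beta(x)=1+|\{j:z_j<x\}|$ for $x\in\U_w$, so that $\beta(x_i)=\lceil i/B\rceil$. Let $u_j$ be the longest common prefix of $z_j$ and $z_{j+1}$. Let $\mathcal N$ consist of the empty string and all strings $z_j$, $u_j0$ and $u_j1$, so that $|\mathcal N|\le3n$. The \emph{cell} of $v\in\mathcal N$ is the set of $x\in\U_w$ whose longest prefix in $\mathcal N$ is $v$.

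We claim that $\beta$ takes at most two values on each cell. This is clear if $v$ has length $w$, so let $v$ be shorter. The $z_j$ that begin with $v$ form a nonempty consecutive run. Their longest common prefix $v^+$ is therefore some $z_j$ or some $u_j$. Any $x$ that begins with $v^+$ has a prefix in $\mathcal N$ that is longer than $v$, namely $z_j$, $u_j0$ or $u_j1$. Hence the cell of $v$ lies in the set of strings that begin with $v$ but not with $v^+$. This set is a union of at most two intervals and contains no $z_j$, which proves the claim.

Give every string $v$ of length at most $w$ an independent uniform fingerprint $\phi(v)\in[6T^2]$. A \emph{record} consists of a length, a fingerprint, and two numbers in $[T+1]$. It \emph{matches} $x$ if the prefix of $x$ of that length has that fingerprint. Draw a uniformly random list of $3n$ records, independently of $\phi$. Let $h_0(x)\le h_1(x)$ be the two numbers in the matching record of greatest length, with any fixed rule for ties and for the absence of a match. This construction does not depend on the design.

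The correct list has a record for each $v\in\mathcal N$, holding its length, $\phi(v)$, and the values of $\beta$ on its cell; we repeat records to reach length $3n$. There are $6T^2(w+1)(T+1)^2\le(Tw)^9$ possible records, so for every $\phi$ we draw the correct list with probability at least $(Tw)^{-27n}$. The probability that some $x\in X$ matches the record of some $v\in\mathcal N$ that is not a prefix of $x$ is at most $3nT/(6T^2)\le\frac12$. If there is no such false match and the list is correct, every point of $X$ finds its own cell. This has probability at least $\frac12(Tw)^{-27n}\ge(Tw)^{-28T/B}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onebit}]
Let $B=\lceil29T\log_2(Tw)/(b-T)\rceil$. If $B>T$, the bound is trivial. Otherwise take $h_0,h_1$ from Lemma~\ref{lem:two}, draw independent fair bits $s(x)$ for $x\in\U_w$, and apply Lemma~\ref{lem:bucket} to $h(x)=h_{s(x)}(x)$. On any design, the regret is at most $V_T+B$ with probability at least $2^{-a}$, where $a=T+28(T/B)\log_2(Tw)$. Since $a+\log_2(Tw)\le b$, Lemma~\ref{lem:guess} applies. The last assertion follows from (F1).
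\end{proof}

\section{Lower bound}
\label{sec:lower}

We now show that the bit per point cannot be saved. Entropies are in bits, and $H_2$ is the binary entropy function. For $0\le\rho\le1$ define
\[
D(\rho)=\delta(1-\delta),\qquad\text{where }\delta\in[0,\tfrac12]\text{ solves }1-H_2(\delta)=\rho,
\]
and let $D(\rho)=0$ for $\rho>1$. This is the distortion-rate function of a fair coin under squared loss. It is continuous, it equals $\frac14$ at $0$, and it is positive exactly when $\rho<1$. With $u=(1-2\delta)^2=1-4D(\rho)$ we have
\[
\rho=\frac1{\ln2}\sum_{k\ge1}\frac{u^k}{2k(2k-1)}.
\]
The right side is convex and increasing in $u$, so $D$ is convex and non-increasing. By Jensen's inequality, any random bits $s_1,\dots,s_n$ and $\sigma$-fields $\G_1,\dots,\G_n$ satisfy
\begin{equation}
\label{eq:jensen}
\frac1n\sum_{t=1}^n\E\Var(s_t\mid\G_t)\ \ge\ D\Big(1-\frac1n\sum_{t=1}^nH(s_t\mid\G_t)\Big).
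\end{equation}

Our hard designs are built from the bisection sequence of \citet{KKM16}. The \emph{comb} with secret $s\in\{0,1\}^d$ consists of the $d$ strings
\[
s_1\cdots s_{t-1}\,1\,0^{d-t},\qquad t=1,\dots,d,
\]
which we call its \emph{teeth}. Tooth $t$ depends only on $s_{<t}$. It lies below all later teeth if $s_t=1$, and above them if $s_t=0$. Hence labeling tooth $t$ by $1-s_t$ is isotonic.

\begin{theorem}
\label{thm:curve}
If $w\ge T$, then $R_T(b,w)\ge T\,D(b/T)$. If moreover $T\to\infty$ with $\log w=o(T)$ and $b/T\to\rho$, then
\[
R_T(b,w)/T\ \longrightarrow\ D(\rho).
\]
\end{theorem}
\begin{proof}
Let $X$ be the comb with a uniformly random secret $s\in\{0,1\}^T$, padded with zeros. Present its teeth in order, with labels $1-s_t$. The best isotonic function has loss $0$. The $t$-th prediction is measurable with respect to $\G_t=\sigma(\omega,m,s_{<t})$, so its expected loss is at least $\E\Var(s_t\mid\G_t)$. By the chain rule, $\sum_tH(s_t\mid\G_t)=H(s\mid\omega,m)\ge T-b$, and \eqref{eq:jensen} gives the lower bound. The matching scheme compresses the side bits of Theorem~\ref{thm:onebit} lossily; it is given in Appendix~\ref{app:curve}.
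\end{proof}

For shorter numbers, one comb cannot hold the whole design. The next theorem shows that quantiles are nevertheless an optimal message everywhere below the threshold, up to a constant factor and the additive term in Theorem~\ref{thm:quantiles}.

\begin{theorem}
\label{thm:lower}
For every $\epsilon\in(0,1)$ there is a constant $c_\epsilon>0$ such that, whenever $4\log_2(2T)\le w<\infty$ and $b\le(1-\epsilon)T$,
\[
R_T(b,w)\ge c_\epsilon\,\Phi_T(b,w).
\]
\end{theorem}

For smaller $w$ we have $\Phi_T(b,w)=O(T^{1/3}\log^{2/3}T)$, so (F1) and Theorem~\ref{thm:quantiles} already give $R_T(b,w)=\tilde\Theta(T^{1/3})$.

The proof is in Appendix~\ref{app:lower}, and its plan is as follows. The design consists of many independent combs of length about $w/2$, with each tooth replaced by $K^2$ adjacent points. The adversary splits the range of labels into $K$ levels, and in each level it attacks one comb with noisy labels. The helper does not know which combs will be attacked, so it has to describe all $T/K^2$ teeth. If $b$ is well below this number, the regret is $\Omega(Kw)$.

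\section{Designs on the real line}
\label{sec:real}

On the real line, binary expansions are of no use against the worst design. Storing a bucket number for every point turns out to be optimal.

\begin{theorem}
\label{thm:real}
For all $T\ge2$ and $b\ge0$,
\[
\max\big\{V_T,\ 2^{-16}\,T2^{-b/T}\big\}\ \le\ R_T(b,\infty)\ \le\ V_T+4\,T2^{-b/T}+2.
\]
In particular, $(\frac23+o(1))\,T\log_2T$ bits are necessary and sufficient for regret $O(V_T)$, and the regret is $o(T)$ if and only if $b/T\to\infty$.
\end{theorem}

The lower bound must use many orders of play on the same design. A helper who knew the order could send the shape of the binary search tree obtained by inserting the points in that order. This takes at most $2T$ bits and reveals the exact rank of each point on arrival.

We work with the following finite model. A \emph{comparison predictor} on a set of names is a deterministic rule that outputs a bit when it is shown distinct names $z_1,\dots,z_t$, a linear order on these $t$ names, and binary labels for the first $t-1$ of them. A linear order $\pi$ on a set $Z$ of names is \emph{$M$-good} if the predictor makes at most $M$ mistakes on every sequence of distinct names from $Z$, whenever the orders shown are restrictions of $\pi$ and the labels are non-decreasing in $\pi$. Restrictions of $M$-good orders are $M$-good.

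\begin{lemma}
\label{lem:names}
Let $A$ be a random strategy with predictions in $\{0,1\}$. Suppose that for every design $X\subset\N$, with probability at least $p$, it makes at most $M$ mistakes for all orders of play and all isotonic binary labels. Then some comparison predictor on the names $[T]$ has at least $p\,T!$ orders of $[T]$ that are $M$-good.
\end{lemma}

This reduction is proved in Appendix~\ref{app:names}. It remains to count good orders. For comparison, a predictor that knows a bucket of size $B$ for each name does well on about $(B!)^{T/B}\ge(B/e)^T$ orders.

\begin{lemma}
\label{lem:count}
For every comparison predictor and every integer $M\ge1$, a set of $n$ names has at most $(192e^2M)^n$ orders that are $M$-good.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Fix an $M$-good order of a set $Z$, and write it as $z_1<\dots<z_n$. We will train the predictor on a subset $S\subseteq Z$ and then use it to encode the positions of the other names.

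\emph{Training.} We define a classifier $c_{ij}$ for each pair of positions $1\le i<j\le n$. Fix a value of $i+j$, and go through the pairs with this sum from the outermost to the innermost. Keep a list $\mathcal L$ of labeled names, initially empty. When we reach $(i,j)$, the names in $\mathcal L$ with label $0$ will have positions below $i$, and those with label $1$ will have positions above $j$. For $z\notin\mathcal L$, let $c_{ij}(z)$ be the predictor's output on the sequence $\mathcal L$ followed by $z$. Here $\mathcal L$ is shown in its true order, and $z$ is shown as lying between its zeros and its ones.

Call $z_i$ \emph{wrong} at this pair if $c_{ij}(z_i)=1$, and call $z_j$ wrong if $c_{ij}(z_j)=0$. If $z_i$ is wrong and belongs to $S$, append it to $\mathcal L$ with label $0$. Otherwise, if $z_j$ is wrong and belongs to $S$, append it with label $1$. Then move to the next pair.

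Both $z_i$ and $z_j$ really do lie between the zeros and the ones. So the final list is a sequence with non-decreasing labels, shown in its true order, on which every prediction is a mistake. Hence $|\mathcal L|\le M$. Note also that all the classifiers are determined by $S$ and the positions of its members, and that they are defined on all of $Z\setminus S$.

\emph{Choice of $S$.} Put each name in $S$ independently with probability $\frac12$. Pairs with the same sum are disjoint. The number $\nu\in\{0,1,2\}$ of wrong names at a pair is therefore determined by the coins of the earlier pairs with that sum. Given those coins, the expected number of wrong names outside $S$ is $\nu/2$, and the list grows with probability $1-2^{-\nu}\ge\frac34\cdot\frac\nu2$. Thus each sum contributes at most $4M/3$ wrong names outside $S$ in expectation.

Let $\ell_z$ be the number of pairs at which $z$ is wrong. There are fewer than $2n$ sums, so $\E\sum_{z\notin S}\ell_z<8nM/3$. By Markov's inequality and $\Pr(|S|\le n/2)\ge\frac12$, we can fix $S$ with
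\begin{equation}
\label{eq:sample}
|S|\le n/2\qquad\text{and}\qquad\sum_{z\notin S}\ell_z\le16nM/3.
\end{equation}

\emph{Encoding.} For each $z\notin S$, hold a tournament among the positions $1,\dots,n$. In the game between $i<j$, position $i$ loses if $c_{ij}(z)=1$, and position $j$ loses otherwise. The true position of $z$ loses exactly $\ell_z$ games. Sort the positions by increasing number of losses, breaking ties by index, and let $k_z$ be the place of the true position in this list. The first $k_z$ positions play $k_z(k_z-1)/2$ games among themselves, and each of them loses at most $\ell_z$. Hence $k_z\le2\ell_z+1$, and \eqref{eq:sample} gives $\sum_{z\notin S}k_z\le12nM$.

The order of $Z$ can be recovered from $S$, the set of positions that $S$ occupies, the order of $S$, and the numbers $k_z$. The first two items have at most $4^n$ values together. Write $s=|S|$. The order of $S$ is $M$-good, so by induction it has at most $(192e^2M)^s$ values. The $k_z$ are $n-s$ positive integers with sum at most $12nM$, so they have at most $\binom{12nM}{n-s}\le(12M)^{n-s}e^n$ values. The number of $M$-good orders is therefore at most
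\[
4^n\max_{s\le n/2}\,(192e^2M)^s(12M)^{n-s}e^n=(48eM)^n\max_{s\le n/2}(4e)^{2s}\le(192e^2M)^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
For the lower bound, take a $b$-bit scheme whose worst-case expected regret is $r\ge\frac14$. Let $A=A_{\omega,m}$ with a uniformly random $m$. By Markov's inequality, $\Pr(\Reg(A,X)\le2r)\ge2^{-b-1}$ for every $X$. Round the predictions of $A$ to $\{0,1\}$. On isotonic binary labels the regret equals the loss, and each mistake costs at least $\frac14$. So Lemma~\ref{lem:names} applies with $M=\lfloor8r\rfloor$ and $p=2^{-b-1}$. By Lemma~\ref{lem:count} and $T!\ge(T/e)^T$,
\[
2^{-b-1}\le\Big(\frac{192e^3M}{T}\Big)^T\le\Big(\frac{2^{15}r}{T}\Big)^T.
\]
Hence $r\ge2^{-16}T2^{-b/T}$.

The upper bound is trivial for $b\le2T$. Otherwise let $q=\lfloor2^{b/T-1}\rfloor\ge2^{b/T}/4$ and $B=\lceil T/q\rceil$. Draw independent uniform values $h(x)\in[q]$ for $x\in\mathbb R$. They give the correct buckets on $X$ with probability $q^{-T}\ge2^{T-b}$, so Lemmas~\ref{lem:guess} and~\ref{lem:bucket} give regret at most $V_T+B+1$. The final assertions follow from (F1).
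\end{proof}

\paragraph{The role of the seed.} Without a seed, no finite message helps on the real line. There are then finitely many strategies. By Ramsey's theorem there is a design on which all their rounded predictions depend only on the labels and on the relative order of the points seen. In each trial the adversary presents either the smallest remaining point with label $0$ or the largest with label $1$. Both receive the same rounded prediction, so it can force regret $T/4$.

\section{Noise-free case}
\label{sec:noisefree}

Let $R^0_T(b,w)$ be the minimax regret when the labels are required to be isotonic. With a known design, \citet[Section 6]{KKM16} show that this regret is at most $\frac14\log_2(T+1)$, with equality when $T+1$ is a power of two. In this case a message below the threshold improves on no message at all by only a constant factor.

\begin{theorem}
\label{thm:noisefree}
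We have $R^0_T(b,\infty)=\Theta(\log T+T2^{-b/T})$. For fixed $\epsilon\in(0,1)$ and $4\log_2(2T)\le w<\infty$,
\[
R^0_T(b,w)=
\begin{cases}
\Theta(\min\{w,T\})&\text{if }b\le(1-\epsilon)T,\\
O(\log(Tw))&\text{if }b\ge(1+\epsilon)T.
\end{cases}
\]
\end{theorem}
\begin{proof}
The lower bound $\Omega(\log T)$ holds even for a known design, and the proof of the bound $2^{-16}T2^{-b/T}$ uses only isotonic labels. For $\Omega(\min\{w,T\})$, use the case $K=1$ in Appendix~\ref{app:lower} with the means $\frac14,\frac34$ replaced by $0,1$. Each tooth is then a single point, so no label of a tooth is seen before predicting at it, and the entropy estimate is unchanged.

For the upper bounds, running the noise-free algorithm of \citet{KKM16} on all of $\U_w$ gives loss at most $\frac14\log_2(2^w+1)$ with no message. Next, in the proof of Lemma~\ref{lem:bucket}, the choice $f=y$ shows that the re-indexed labels are fitted by an isotonic function with loss at most $B$. Use Exponentiated Gradient, tuned for this value, as the fixed-design algorithm. Its total loss is at most
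\[
B+\sqrt{2B\ln(T+1)}+\tfrac12\ln(T+1)=O(B+\log T)
\]
(\citealp[Theorem 5.10]{KW97}; \citealp[Appendix A]{KKM16}). Substituting this for $V_T+B$ in the proofs of Theorems~\ref{thm:onebit} and~\ref{thm:real} gives the remaining bounds.
\end{proof}

\section{Conclusions and open problem}

We measured the fixed-design assumption of online isotonic regression in bits. For $w$-bit points with $w/V_T\to\infty$ and $\log w=o(T^{1/3})$, the fixed-design rate costs $(1+o(1))T$ bits, whatever the precision within this range. For arbitrary real points it costs $(\frac23+o(1))T\log_2T$ bits.

Our bounds do not describe how one answer turns into the other as $w$ grows beyond $2^{T^{1/3}}$. Theorem~\ref{thm:onebit} loses a term $\log w$, while the Ramsey argument behind Theorem~\ref{thm:real} gives no useful bound on the precision that it needs. For exact ranks, the cost reaches $\Theta(T\log T)$ already at $w=2^{\mathrm{poly}(T)}$ \citep{AFK23}. A learner can measure each new point against earlier ones, so its cost may grow much more slowly. Finding the precision at which one bit per point stops being enough is an open problem.

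\appendix

\section{Proof of Theorem~\ref{thm:quantiles} (quantile messages)}
\label{app:quantiles}

We treat the three terms of $\Phi_T$ in turn. The bound $T$ is trivial, and it implies the second bound when $w>T$. For $w\le T$, ignore the message and run Exponential Weights on all grid-valued isotonic functions on $\U_w$. By (F2) and (F3) the regret is at most $2K\ln(2^w+1)+T/(4K^2)$. This is $O(T^{1/3}w^{2/3})$ for $K=\lceil(T/w)^{1/3}\rceil$.

For the third term, let $1\le b\le T$ and $B=\lceil Tw/b\rceil\ge w$. The helper sends $x_B,x_{2B},\dots$, which takes $w\lfloor T/B\rfloor\le b$ bits. Cutting $\U_w$ just after each of these points gives intervals whose intersections with $X$ are the buckets. The learner uses two levels of aggregation, in the manner of \citet{GG15}.

For $u\in\U_w$, let $e_u$ be the indicator of those $x\ge u$ that lie in the same interval as $u$. Let $\mathcal E$ consist of these functions and the zero function. Let $f$ be the grid-valued function from (F2), and let $g$ be equal, on each bucket, to the value of $f$ at its first point. There are at most $(T+1)^K$ candidates for $g$, and the learner can evaluate each of them. On $X$ we have
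\[
f-g=\sum_i(f_i-f_{i-1})\,e_{x_i},
\]
where the sum is over the indices that are not first in their bucket. Thus $f-g$ lies in the convex hull of $\mathcal E$.

We use the Prod algorithm of \citet{CMS07}. Given losses $\ell_t(e)$ with $\eta|\ell_t(e)|\le\frac12$, it produces distributions $p_t$ on $\mathcal E$ such that
\[
\sum_t\langle p_t,\ell_t\rangle-\sum_t\ell_t(e)\le\frac{\ln|\mathcal E|}{\eta}+\eta\sum_t\ell_t(e)^2\qquad\text{for all }e\in\mathcal E.
\]
Run one copy for each candidate $g$. At a point $x$ with label $y$, this copy predicts $a_t=g(x)+\sum_ep_t(e)e(x)$ and then uses the losses $\ell_t(e)=2(a_t-y)e(x)$. We have $|\ell_t(e)|\le4$, and each $e$ has a nonzero loss in at most $B$ trials. With $\eta=\frac18\sqrt{w/B}$, the right side above is $O(\sqrt{wB})=O(w\sqrt{T/b})$. By convexity of the squared loss, this bounds the regret of the copy with the correct $g$ against $f$.

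Truncate the predictions of the copies to $[0,1]$, which does not increase their losses, and combine them by (F3). The total regret is at most
\[
2K\ln(T+1)+\frac T{4K^2}+O\big(w\sqrt{T/b}\big).
\]
Taking $K=\lceil(T/\ln(T+1))^{1/3}\rceil$ completes the proof.

\section{Proof of the upper bound in Theorem~\ref{thm:curve}}
\label{app:curve}

If $\rho=0$, always predict $\frac12$. Otherwise fix $\delta\in(0,\frac12)$ with $1-H_2(\delta)<\rho$. It suffices to achieve regret $\delta(1-\delta)T+o(T)$, since the infimum of $\delta(1-\delta)$ over such $\delta$ is $D(\rho)$.

Let $B=\lceil\sqrt{T\log_2(Tw)}\rceil=o(T)$, and take $h_0,h_1$ from Lemma~\ref{lem:two}. Fix a design. With probability at least $2^{-o(T)}$ there are bits $s^*_i$ such that $h_{s^*_i}(x_i)=\lceil i/B\rceil$ for all $i$. Independently, draw fair bits $s(x)$ for $x\in\U_w$. With conditional probability at least
\[
2^{-T}\binom T{\lfloor\delta T\rfloor}=2^{-(1-H_2(\delta))T-o(T)},
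\]
we have $s(x_i)\ne s^*_i$ for at most $\delta T$ indices. Assume that both events occur. Put $q(x)=\delta$ if $s(x)=0$, and $q(x)=1-\delta$ if $s(x)=1$. Then
\begin{equation}
\label{eq:hints}
\sum_i\big(q(x_i)-s^*_i\big)^2\le(1-\delta)T\delta^2+\delta T(1-\delta)^2=\delta(1-\delta)T.
\end{equation}

For each grid-valued isotonic function $g$ on $[T+1]$, define an expert that predicts $q(x)$ truncated to the interval $[g(h_0(x)),g(h_1(x))]$. Let $a$ be its prediction at $x_i$, and let $u=g(\lceil i/B\rceil)$. We claim that
\begin{equation}
\label{eq:clip}
(y-a)^2-(y-u)^2\le\big(q(x_i)-s^*_i\big)^2\qquad\text{for all }y\in[0,1].
\end{equation}
If $s^*_i=0$, then $u$ is the left end of the interval, so $u\le a\le\max\{u,q(x_i)\}$. The left side of \eqref{eq:clip} equals $(a-u)(a+u-2y)\le a^2-u^2\le q(x_i)^2$. The case $s^*_i=1$ follows by reflecting all values about $\frac12$.

Take $f$ from (F2), and let $g$ assign to each bucket the value of $f$ at its first point, extended to an isotonic function on $[T+1]$. Replacing $f_i$ by $g(\lceil i/B\rceil)$ increases the total loss by at most $2\sum_i|f_i-g(\lceil i/B\rceil)|\le2B$. By \eqref{eq:hints}, \eqref{eq:clip} and (F3), Exponential Weights on these experts has regret at most
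\[
\delta(1-\delta)T+2B+\frac T{4K^2}+2K\ln(T+2).
\]
For $K=\lceil T^{1/3}\rceil$ this is $\delta(1-\delta)T+o(T)$. Since $1-H_2(\delta)<\rho$ and $\log_2(Tw)=o(T)$, Lemma~\ref{lem:guess} turns this random strategy into a $b$-bit scheme for all large $T$.

\section{Full proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We first show that, for positive integers $K,J,d$ with $K^3Jd\le T$ and $d\le w/2$,
\begin{equation}
\label{eq:combs}
R_T(b,w)\ \ge\ \frac{Kd}4\,D\Big(\frac b{KJd}+\frac{K^2-1}{2K^2}\Big).
\end{equation}

\paragraph{The design.} Let $\lambda=\lceil\log_2(T+1)\rceil$, so that $2\lambda+d\le w$. Take $KJ$ combs with independent uniform secrets in $\{0,1\}^d$. A point of the design consists of a comb number in $[KJ]$ written with $\lambda$ bits, a tooth of that comb, an index in $[K^2]$ written with $\lambda$ bits, and zeros for padding. Add $T-K^3Jd$ fixed points whose first $\lambda$ bits are zero.

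Comb $(k-1)J+j$ is said to be in \emph{level} $k\in[K]$ and \emph{column} $j\in[J]$. Let $s^{(j)}\in\{0,1\}^{Kd}$ be the concatenation of the secrets in column $j$. Fix a scheme. By subadditivity of entropy, $\sum_jH(s^{(j)}\mid\omega,m)\ge KJd-b$. So we can fix a column whose secret $s=s^{(j)}$ satisfies
\begin{equation}
\label{eq:column}
H(s\mid\omega,m)\ge Kd-b/J.
\end{equation}
Call its combs \emph{active}. Their teeth are numbered by $t\in[Kd]$, in step with the bits of $s$.

\paragraph{The labels.} Let $p_k=\frac14+\frac k{2K}$. We assign a mean $\mu$ to each point. The added points have mean $p_0$. In level $k$, the combs before the active one have mean $p_{k-1}$, and those after it have mean $p_k$. An active tooth $t$ in level $k$ has mean $p_k-s_t/(2K)$. These means are isotonic. Given the design, the seed and the message, the labels are independent Bernoulli variables with these means. The adversary presents the active points first, tooth by tooth in the order $t=1,\dots,Kd$, and then all other points in increasing order. Comparing the learner with $\mu$ shows that the expected regret is at least $\sum_i\E(\hat y_i-\mu_i)^2$.

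\paragraph{What the learner knows.} Consider the $l$-th point of active tooth $t$. Let $\G_{t,l}$ be generated by $\omega$, $m$, $s_{<t}$, and all earlier labels. The prediction at this point is $\G_{t,l}$-measurable, so
\[
\E(\hat y-\mu)^2\ge\frac1{4K^2}\,\E\Var(s_t\mid\G_{t,l}).
\]
Given $(\omega,m,s_{<t})$, the labels of earlier teeth are independent of $s_t$. Now consider one label of tooth $t$. Condition on everything before it, and let $\bar\mu\in[\frac14,\frac34]$ be the conditional expectation of its mean $\mu$. Bounding relative entropy by the $\chi^2$ divergence, the information that this label carries about $s_t$ is at most
\[
\frac1{\ln2}\cdot\frac{\Var(\mu)}{\bar\mu(1-\bar\mu)}\le\frac1{\ln2}\cdot\frac{1/(16K^2)}{3/16}\le\frac1{2K^2}.
\]
At most $K^2-1$ such labels have been seen, so
\[
H(s_t\mid\G_{t,l})\ge H(s_t\mid\omega,m,s_{<t})-\frac{K^2-1}{2K^2}.
\]
By the chain rule and \eqref{eq:column}, the average of the right side over $t$ is at least $1-\frac b{KJd}-\frac{K^2-1}{2K^2}$. Applying \eqref{eq:jensen} to the $K^3d$ active points proves \eqref{eq:combs}.

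\paragraph{Choice of parameters.} We may assume $\epsilon T\ge2$, since otherwise $\Phi_T\le2/\epsilon$ and the bound $R_T\ge\frac14$ suffices. First take $K=1$, $d=\lfloor\frac12\min\{w,\epsilon T\}\rfloor$ and $J=\lfloor T/d\rfloor$. Then $Jd\ge(1-\frac\epsilon2)T$ and $b/(Jd)\le1-\frac\epsilon2$, so \eqref{eq:combs} gives
\begin{equation}
\label{eq:Kone}
R_T(b,w)\ge\tfrac d4\,D\big(1-\tfrac\epsilon2\big)\ge c'_\epsilon\min\{w,T\}.
\end{equation}
Next let $\kappa=\min\{(T/w)^{1/3},\sqrt{T/(8b)}\}$, so that $\Phi_T(b,w)\le\min\{T,\sqrt8\,w\kappa\}$. If $\kappa<1$, the theorem follows from \eqref{eq:Kone}. If $\kappa\ge1$, take $K=\lfloor\kappa\rfloor$, $d=\lfloor w/2\rfloor$ and $J=\lfloor T/(K^3d)\rfloor\ge1$. Then $KJd\ge T/(2K^2)\ge4b$, and \eqref{eq:combs} gives
\[
R_T(b,w)\ge\tfrac14Kd\,D\big(\tfrac34\big)=\Omega(w\kappa).
\]

\section{Proof of Lemma~\ref{lem:names} (reduction to comparison predictors)}
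\label{app:names}

A random array $(W_J)$ indexed by the finite subsets of $\N$ is \emph{spreadable} if $(W_{\kappa(J)})_J$ has the same law as $(W_J)_J$ for every strictly increasing $\kappa\colon\N\to\N$. We use the following result, which we state only for a finite set of values.

\begin{theorem}[\citealp{Kal92}; see also Chapter 7 of \citealp{Kal05}]
\label{thm:kallenberg}
Let $(W_J)$ be a spreadable array with values in a finite set. Then there is an array $(\widetilde W_{\boldsymbol z})$, indexed by the finite sequences of distinct elements of $\N$, whose law is invariant under finite permutations of $\N$ and whose restriction to increasing sequences has the law of $(W_J)$.
\end{theorem}

\paragraph{The strategy as an array.} Let $J\subset\N$ have size $t$, with $1\le t\le T$. Define $W_J$ to be a table indexed by a permutation $\tau$ of $[t]$ and a vector $y\in\{0,1\}^{t-1}$. Its entry is the prediction of $A$ in trial $t$ when the earlier labels are $y$ and, for each $u\le t$, the point shown in trial $u$ is the $\tau(u)$-th smallest element of $J$. For all other finite sets $J$, let $W_J$ be a dummy symbol. This array takes values in a finite set.

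For a finite set $I\subset\N$, let $W|_I$ be the family $(W_J)_{J\subseteq I}$ with the elements of $I$ renamed $1,\dots,|I|$ in increasing order. Consider the event that $A$ makes at most $M$ mistakes on $X$ for all orders and all isotonic binary labels. It has the form $\{W|_X\in\Gamma\}$ for a set $\Gamma$ that does not depend on $X$. By assumption, $\Pr(W|_X\in\Gamma)\ge p$ for every design $X\subset\N$.

\paragraph{Making it spreadable.} Fix $n$. For each $k\le n$, the law of $W|_I$ with $|I|=k$ lies in a finite-dimensional simplex. Divide this simplex into finitely many parts of total variation diameter at most $1/n$, and color $I$ by the part that contains its law. Applying Ramsey's theorem for $k=1,\dots,n$ gives an infinite set $Y_n\subseteq\N$ in which any two subsets of the same size $k\le n$ have the same color. Let $W^{(n)}$ be the restriction of $W$ to $Y_n$, with $Y_n$ renamed as $\N$ in increasing order.

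The space of arrays is compact and metrizable, so a subsequence of $W^{(n)}$ converges in law to an array $W'$. The law of $W'|_I$ depends only on $|I|$, which means that $W'$ is spreadable. Also $\Pr(W'|_{[T]}\in\Gamma)\ge p$, because this event involves finitely many coordinates.

\paragraph{The predictor.} Let $\widetilde W$ be the extension of $W'$ given by Theorem~\ref{thm:kallenberg}. It defines a random comparison predictor on $[T]$ as follows. Suppose that it is shown names $z_1,\dots,z_t$, a linear order on them, and labels $y$. Let $\boldsymbol z$ list these names in that order, and let $\tau(u)$ be the place of $z_u$ in $\boldsymbol z$. The predictor outputs the $(\tau,y)$ entry of $\widetilde W_{\boldsymbol z}$.

Any sequence of distinct names with isotonic binary labels extends to one of length $T$. Hence the order that lists the names as $\pi(1),\dots,\pi(T)$ is $M$-good exactly when
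\[
\big(\widetilde W_{(\pi(j_1),\dots,\pi(j_t))}\big)_{\{j_1<\dots<j_t\}\subseteq[T]}\in\Gamma.
\]
By permutation invariance, this has the same probability for every $\pi$ as for the identity, and that probability is at least $p$. The expected number of $M$-good orders is therefore at least $p\,T!$, and some realization of the predictor has at least this many.

\end{document}
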